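# Exact Sum-of-Squares Inference for Unbounded Variables in Open Universes

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantities such as measurement errors have no a priori bound, and in an open universe neither does the number of objects that carry them. We ask whether bounded-degree sum-of-squares inference, in the relational logic of expectation of Ge, Juba and Nilsson, is decidable when both bounds are missing. Grounding and symmetry both fail here. A knowledge base can be consistent on every finite set of names and inconsistent on the whole universe, and it can be consistent while having no symmetric solution. We introduce *limit sum-of-squares*, a system of finite proofs in which a name may be sent to infinity, and show that it is sound and complete. For fixed rank, arity and degree, we then show that open-universe inference is polynomial-time equivalent to the feasibility of one finite semidefinite program. This is optimal, since the propositional case is already that hard. No compactness assumption is needed.

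## 1 Introduction

An agent that meets an unknown number of objects must state its knowledge in a form that applies to all of them. Ge, Juba and Nilsson [2025] proposed a language for this purpose, with universally quantified constraints on real random variables and on their moments. They associate with each knowledge base an infinite semidefinite program, whose solutions are called *pseudomodels*.

Their completeness theorem assumes that all variables are explicitly bounded. Yet the language invites unbounded variables, and their own examples on Chebyshev's inequality and on heart rates use them. So we ask: *without such bounds, can we decide whether a pseudomodel exists?*

This is not a question about a limit of finite problems. With bounded variables, finite solutions converge to an infinite solution, which can be averaged into a symmetric one. With unbounded variables both steps fail. We give a three-formula knowledge base that is satisfiable, but only if variances grow without bound from one interchangeable object to another. We also show that the grounding theorem of Ge et al., which says that as many generic names as the quantifier rank suffice, is incorrect even for bounded variables.

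Nevertheless the answer is yes. For fixed rank, arity and degree, the problem is exactly as hard as finite semidefinite feasibility (Theorem 3).

The proof joins three ideas. The first is facial reduction, which turns a vanishing sum of squares into linear equations. The second, which is our main new ingredient, is a rule that sends a name to infinity whenever the expression concerned is provably bounded in that name. Together these form a complete proof system (Theorem 4). The third is linear algebra up to renaming, which shows that polynomially many rounds of inference suffice and lets us encode them in one program. Thus proofs can be taken to be symmetric even though solutions cannot.

## 2 Related Work

**Probability logics.** Propositional sum-of-squares [Lasserre, 2001] was developed as a probability logic by Juba [2019]. Ge et al. [2025] made it relational, adapting the grounding method of Belle [2017]. Ge et al. [2026] use the same grounding theorem for learning, again with bounded variables.

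**Symmetric programs.** Flag algebras [Razborov, 2007], and the reductions of Raymond et al. [2018] and Levin and Chandrasekaran [2023], describe symmetric solutions or certificates in a size independent of the number of objects. The matrix reduction in our Lemma 5 is of this known kind. We apply it to proof steps, because symmetric solutions need not exist.

**Orbit-finite linear algebra.** The closest algorithmic result is that of Ghosh, Hofman and Lasota [2023]. They decide *linear* programs that are finite up to renaming, for solutions invariant under the renamings that fix some finite set. Their inequalities may have infinitely many terms, so the settings are incomparable. We borrow their idea of treating the number of names as a parameter. Bojańczyk et al. [2021] proved that chains of invariant subspaces have bounded length; see also Yang et al. [2026]. Lemma 4 is a version of this fact and of the local membership test of Hofman and Różycki [2022].

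**Closures and duality.** A pseudomodel exists exactly when $-1$ lies outside the closure of the cone of provable inequalities. In countable dimension, reaching such a closure can require repeated sequential closures [Cimprič et al., 2009; Netzer, 2010]. We compute it directly for our cones. Our Null rule is the facial reduction of Borwein and Wolkowicz [1981], and encoding many rounds in one program follows Ramana [1997]. To our knowledge, no decision procedure was known for renaming-invariant semidefinite programs with unrestricted solutions.

## 3 Background and Notation

### 3.1 Relational Logic of Expectation

**Language:** The names are finitely many constants and the *generic names* $1,2,3,\dots$. A ground term is a relation symbol applied to names, and denotes a real random variable. A knowledge base $\Delta$ is a finite set of formulas $\forall\,\Xi\supset\phi$. The guard $\Xi$ is a Boolean combination of equalities among variables and constants. The body $\phi$ is either a *logical constraint* $g\ge0$ or $h=0$, or an *expectation constraint* $e(b)\ge0$. Here $g,h,b$ are rational polynomials in the terms.

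Throughout, $k$ bounds the arities and the number of variables in a formula, and the even number $d\geq 2$ bounds the degrees.

**Semantics:** $\mathrm{GND}(\Delta)$ is the set of all instances whose guards hold. A *model* is a joint distribution of the ground terms, with finite moments up to degree $d$, that satisfies these instances. Logical constraints must hold almost surely.

**Definition 1.** A *degree-$d$ pseudomodel* of $\Delta$ is a linear functional $e$ on the polynomials of degree at most $d$ in the ground terms such that
$$e(1)=1,\quad e(p^2)\ge0,\quad e(gp^2)\ge0,\quad e(hp)=0,\quad e(b)\ge0.$$
Here $g,h,b$ range over the constraints in $\mathrm{GND}(\Delta)$, and $p$ ranges over all polynomials for which the product has degree at most $d$.

Other conventions for truncating $p$ make no difference to our proofs.

**Renamings:** Write $[n]=\{1,\dots,n\}$. Let $\Gamma$ be the group of all permutations of the generic names. Its subgroup $\Gamma_j$ fixes each name in $[j]$, and its subgroup $S_n$ fixes each name outside $[n]$.

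### 3.2 Semidefinite Feasibility

*Semidefinite feasibility* asks whether a finite rational system of linear equations and linear matrix inequalities has a real solution. We use two known results.

**Theorem 1** [Ramana, 1997]. *Given such a system, one can construct in polynomial time another that is feasible if and only if the first is infeasible.*

**Theorem 2** [Basu et al., 2006, Theorem 14.16]. *Consider an existential formula over the reals with one free and $\ell$ quantified variables. Suppose its polynomials have degree at most $\delta\ge2$ and integer coefficients of at most $B$ bits. Then it is equivalent to a quantifier-free formula whose polynomials have integer coefficients of at most $B\delta^{O(\ell)}$ bits.*

## 4 Exact Reasoning in Open Universes

### 4.1 Grounding and Symmetry

Three examples show what an algorithm must cope with.

**Example 1** (a few names do not suffice). Take nullary symbols $R_0,\dots,R_\ell$ with $R_i^2\le1$, and the constraints
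$$e(R_0)\ge\tfrac12,\qquad e(R_{i+1})\ge e(R_i^2),\qquad \forall\,P(x)^2=1,$$
$$\forall\,x\ne y\supset e(P(x)P(y))+e(R_\ell)\le0.$$
Put $\varepsilon=2^{-2^\ell}$. There is a symmetric model on $n=1/\varepsilon$ names. Set $R_i=2^{-2^i}$ and let $P$ be a uniformly random balanced sign pattern, so that $e(P(x)P(y))=-1/(n-1)$.

But every pseudomodel has $e(R_\ell)\ge\varepsilon$. Hence
$$0\le e\big((P(1)+\dots+P(n))^2\big)\le n-n(n-1)\varepsilon,$$
which fails for large $n$.

This knowledge base is bounded and has rank 2, so it contradicts Theorems 4 and 5 of Ge et al. [2025]. The proof there checks each ground formula separately, whereas the moment matrix involves all names at once.

The next two examples include the *orthonormality* constraints
$$\forall\,e(P(x)^2)=1,\qquad\forall\,x\ne y\supset e(P(x)P(y))=0.$$

**Example 2** (no finite set of names suffices). Add $\forall\,e(R\,P(x))=1$. On $n$ names, independent random signs with $R=P(1)+\dots+P(n)$ form a model. So there is no sum-of-squares refutation of any degree. Yet a pseudomodel would satisfy
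$$0\le e\big((R-P(1)-\dots-P(n))^2\big)=e(R^2)-n$$
for all $n$, so none exists.

**Example 3** (symmetry must be broken). Instead add
$$\forall\,x\ne y\supset e(U(x)P(y))+e(U(y)P(x))=1.$$
Independent random signs with $U(x)=\sum_{y<x}P(y)$ form a model on the whole universe.

In any pseudomodel, put $c_{xy}=e(U(x)P(y))$. Bessel's inequality gives $\sum_yc_{xy}^2\le e(U(x)^2)$. Since $c_{xy}^2+c_{yx}^2\ge\frac12$,
$$\sum_{x\le n}e(U(x)^2)\ge n(n-1)/4.$$
Thus the values $e(U(x)^2)$ are unbounded. No pseudomodel is invariant under $\Gamma$, or under any $\Gamma_j$.

### 4.2 Gram Systems

We first put all constraints in one form. From now on, "name" means generic name.

A *signature* is a finite set of symbols with arities, including a nullary symbol $o$. A *letter* is a symbol applied to distinct names. Let $W$ be the real vector space with the letters as a basis, and $V$ the space of quadratic forms in the letters. Let $W_n$ and $V_n$ be the finite-dimensional subspaces that use only names in $[n]$. A linear map $v$ from $W$ to a real Hilbert space defines a functional on $V$ by
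$$e_v(pq)=\langle vp,vq\rangle.$$

**Definition 2.** A *Gram system* is a finite set of rational forms in $V$, called *axioms*. A *solution* is a map $v$ such that $e_v(o^2)=1$ and $e_v$ vanishes on every renaming of every axiom. The system has *width* $w\geq 1$ if its arities, and the number of names in each axiom, are at most $w$.

**Lemma 1.** *For fixed $k$ and $d$, one can compute from $\Delta$ in polynomial time a Gram system of constant width that has a solution if and only if $\Delta$ has a degree-$d$ pseudomodel.*

*Proof.* A *word* is a sequence of at most $d$ ground terms. Count $1\ge0$ among the logical inequalities. Introduce the following letters:

- $z_\mu$ for each word $\mu$;
- $y_{g,\mu}$ for each instance $g$ of a logical inequality and each word with $\deg g+2|\mu|\le d$;
- $t_b$ for each instance $b$ of an expectation constraint.

An instance is indexed by its formula and substitution. Each orbit of indices gives one symbol, whose arguments are the distinct names in order of first occurrence.

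For $p=\sum c_\mu\mu$, with its monomials written as words, put $[p]=\sum c_\mu\,oz_\mu$. The axioms are
$$oz_\emptyset-o^2,\quad oz_\mu-oz_{\mu'},\quad y_{g,\mu}y_{g,\nu}-[g\mu\nu],\quad[h\mu],\quad t_b^2-[b],$$
where $\mu'$ is a rearrangement of $\mu$ and all degrees are at most $d$. Each index and axiom involves at most $k(d+1)$ names. There are polynomially many orbits, and we keep one axiom from each.

A solution gives the pseudomodel $e(p)=e_v([p])$. Conversely, given $e$, choose a unit vector $vo$ and set $vz_\mu=e(\mu)\,vo$ and $vt_b=\sqrt{e(b)}\,vo$. For each $g$, the kernel $e(g\mu\nu)$ is positive semidefinite, so it is the Gram matrix of some vectors $vy_{g,\mu}$. ∎

### 4.3 Limit Sum-of-Squares

A bounded sequence of vectors splits into its weak limit, which we call its *mean*, and a remaining *fluctuation*. This resembles Hoeffding's decomposition in statistics and the unlabelling operation of flag algebras. We give both parts symbols of their own.

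For each symbol $u$ of arity $j\ge1$ and each position $i\le j$, add symbols $u^{M,i}$ and $u^{F,i}$ of arity $j-1$. Repeat this for the new symbols. The signature grows by a factor that depends only on $w$. From now on $W$ and $V$ refer to the enlarged signature.

For a name $a$, define linear maps $M_a,F_a:W\to W$ on letters as follows.

- If $a$ is the $i$th argument of $u(\bar a)$, then $M_a$ and $F_a$ delete that argument and replace $u$ by $u^{M,i}$ and $u^{F,i}$, respectively.
- If $a$ does not occur in the letter, then $M_a$ fixes it and $F_a$ sends it to $0$.

Define a linear map $L_a:V\to V$ by
$$L_a(pq)=(M_ap)(M_aq)+(F_ap)(F_aq).$$
It removes the name $a$, introduces no names, and fixes forms that do not mention $a$. Also $\pi L_a=L_{\pi a}\pi$ for $\pi\in\Gamma$.

**Definition 3** (Limit Sum-of-Squares). Each line of a proof is a form in $V$, asserted to be zero. A proof starts from renamed axioms and uses real linear combinations and two rules.

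- **Null.** From $\sum_ip_i^2$, infer $\sum_ip_iq_i$ for any $q_i\in W$.
- **Limit$_a$.** From $g=\sum_ip_i^2-\sum_iq_i^2$, where $a$ occurs in no $q_i$, infer $L_ag$.

A *refutation* is a proof of $o^2$.

The side condition of Limit$_a$ certifies that each $p_i$ stays bounded as $a$ varies.

Let $E_0$ be the span of the renamed axioms. Let $E_{j+1}$ be the span of $E_j$ and all conclusions of rules whose premises lie in $E_j$. The provable forms are $E_*=\bigcup_jE_j$. All these subspaces are *invariant*, meaning closed under $\Gamma$.

**Example 4.** Write Example 2 directly as a Gram system, with axioms
$$P(1)^2-o^2,\qquad P(1)P(2),\qquad R\,P(1)-o^2.$$
Four uses of Limit show that the mean of $P$ has norm zero but has inner product 1 with $R$. One use of Null then gives a refutation. The steps are in Appendix A.

Searching for these proofs yields our main result, which we prove in Section 4.6.

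**Theorem 3.** *Fix $k\ge0$ and an even $d\ge2$. Deciding whether a knowledge base has a degree-$d$ pseudomodel is equivalent to semidefinite feasibility under polynomial-time many-one reductions. The problem remains decidable when $k$ and $d$ are part of the input.*

### 4.4 Soundness and Completeness

We first give the new symbols a meaning, even where the relevant sequences are unbounded.

**Lemma 2.** *Every solution on the original letters extends to the enlarged signature so that $e_v$ vanishes on $E_*$.*

*Proof.* There are countably many letters, so we may assume that $v$ takes values in $H=\ell^2(\mathbb R)$. This space has cardinality and Hilbert dimension $2^{\aleph_0}$. Consider sequences $h=(h_c)$ in $H$, identifying two that agree for all large $c$. Fix a nonprincipal ultrafilter $\mathcal U$ on the names.

For bounded $h$, let $m(h)$ be its weak limit along $\mathcal U$. The bilinear form
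$$(h,h')\mapsto\lim_{\mathcal U}\langle h_c-m(h),\,h'_c-m(h')\rangle$$
is positive semidefinite on a space of cardinality $2^{\aleph_0}$. The associated Hilbert space therefore embeds isometrically in $H$. This gives a linear map $\varphi$ from bounded sequences to $H$ with
$$\lim_{\mathcal U}\|h_c\|^2=\|m(h)\|^2+\|\varphi(h)\|^2.\tag{1}$$
On constant sequences, $m$ returns the constant and $\varphi$ returns $0$. Extend $m$ and $\varphi$ linearly, in any way, to all sequences.

Now extend $v$ recursively. Let $h_c$ be the value of $u$ at the tuple $\bar b$ with $c$ inserted in position $i$. Set $v(u^{M,i}(\bar b))=m(h)$ and $v(u^{F,i}(\bar b))=\varphi(h)$. Write $p^c$ for $p\in W$ with the names $a$ and $c$ exchanged. Checking on letters gives
$$v(M_ap)=m\big((vp^c)_c\big),\qquad v(F_ap)=\varphi\big((vp^c)_c\big).\tag{2}$$

Let $E_v$ be the invariant subspace of forms $g$ with $e_v(\pi g)=0$ for all $\pi\in\Gamma$. It contains $E_0$. We show that it is closed under both rules. The rules commute with renaming, so it suffices to show that $e_v$ vanishes on each conclusion whose premise is in $E_v$.

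For Null, the premise forces $vp_i=0$ for each $i$. For Limit$_a$, the premise gives
$$\sum_i\|vp_i^c\|^2=\sum_i\|vq_i\|^2\quad\text{for all large }c.$$
So each sequence $(vp_i^c)_c$ is bounded. Taking the limit and using (1) and (2) gives $e_v(L_ag)=0$. ∎

Let $\mathrm{SOS}\subseteq V$ be the cone of sums of squares, and put $Q=E_*+\mathrm{SOS}$. The two rules are exactly what is needed to make $Q$ closed.

**Lemma 3.** *For every $n$, the cone $Q\cap V_n$ is closed in $V_n$.*

*Proof.* Let $f\in Q\cap V_n$, so that $\sum_ip_i^2-f\in E_*$ for some $p_i$. Suppose a name $a\notin[n]$ occurs in the $p_i$. The form $f$ is a difference of sums of squares from $W_n$, so Limit$_a$ applies and gives
$$\sum_i\big((M_ap_i)^2+(F_ap_i)^2\big)-f\in E_*.$$
This removes $a$ and adds no names. By repeating, we may assume that every $p_i$ lies in $W_n$.

Let $W^0=\{p\in W_n:pq\in E_*\text{ for all }q\in W\}$, and choose a complement $W^1$ in $W_n$. Dropping the $W^0$-component of $p_i$ changes $p_i^2$ by an element of $E_*$. Hence
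$$Q\cap V_n=(E_*\cap V_n)+\mathrm{SOS}(W^1),$$
where $\mathrm{SOS}(W^1)$ is the closed cone of sums of squares from $W^1$.

If such a sum lies in $E_*$, then by Null each polynomial being squared lies in $W^0\cap W^1=0$. So the two summands meet only in $0$. In finite dimension, the sum of a subspace and a closed convex cone that meet only in $0$ is closed. ∎

**Theorem 4.** *A Gram system has a solution if and only if it has no limit sum-of-squares refutation. If it has a solution, then a form $f$ in the original letters satisfies $e_v(f)\ge0$ in every solution if and only if $f\in Q$.*

*Proof.* Lemma 2 shows that a solution excludes a refutation, and that every $f\in Q$ in the original letters is nonnegative in every solution.

For the converses, we claim that each $f\notin Q$ has a linear functional $e$ with $e\ge0$ on $Q$ and $e(f)<0$. Say $f\in V_{n_0}$, and start with $K_{n_0-1}=\{f\}$. For $n\ge n_0$, let $K_n$ be the sum of $K_{n-1}$ and a small closed ball about $0$ in $V_n$. Since $K_{n-1}$ is compact and $Q\cap V_n$ is closed, we can keep $K_n$ disjoint from $Q$.

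The union $K$ of these sets is convex and misses $Q$. Moreover, $K-f$ contains a neighbourhood of $0$ on every line through $0$. The algebraic Hahn–Banach separation theorem gives a nonzero $e$ with $\sup_Ke\le\inf_Qe$. As $Q$ is a cone, the infimum is $0$. As $K-f$ is absorbing, $e(f)<0$. This proves the claim.

Such an $e$ vanishes on $E_*$ and is nonnegative on squares. It is therefore $e_v$ for some $v$ that satisfies all the axioms.

If $o^2\notin E_*$, then $-o^2\notin Q$. Indeed, otherwise $o^2+\sum p_i^2\in E_*$, and Null proves $o^2$. The claim gives $e(o^2)>0$, and rescaling gives a solution.

Finally, suppose a solution exists and $f\notin Q$. Add a small positive multiple of that solution's functional to the $e$ given by the claim. After rescaling, this is a solution in which $f$ is negative. ∎

### 4.5 Equivalence Classes

Proofs may use arbitrarily many names, so we need a finite summary of what has been proved. Put $r=2w$ and $s=2r+1$.

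The products of two letters form a basis of $V$, and each involves at most $r$ names. They fall into $D$ orbits under $\Gamma_r$, where $D$ is polynomial for fixed $w$. The *profile* $\tau(g)\in\mathbb R^D$ of a form $g$ lists the sum of its coefficients on each orbit.

**Lemma 4.** *Let $E\subseteq V$ be an invariant subspace. For all large $n$, a form $g\in V_n$ lies in $E$ if and only if $\tau(\pi g)\in\tau(E)$ for every $\pi\in S_n$.*

*Proof.* Necessity is clear. For sufficiency, take $n\ge r$ large enough that $\tau(E\cap V_n)=\tau(E)$. Make the basis of $V_n$ orthonormal, and let $\Pi$ be the orthogonal projection onto $(E\cap V_n)^\perp$. It commutes with $S_n$.

If $g\notin E$, then $\langle g,\Pi\kappa\rangle\ne0$ for some basis element $\kappa$. Choose $\pi\in S_n$ that moves the names of $\kappa$ into $[r]$. The vector $\Pi\pi\kappa$ is fixed by $S_n\cap\Gamma_r$, so its coefficients are constant on each $\Gamma_r$-orbit within $V_n$.

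Hence $\langle h,\Pi\pi\kappa\rangle$ is a linear function of $\tau(h)$ for $h\in V_n$. It vanishes on $E\cap V_n$ but not at $\pi g$. So $\tau(\pi g)\notin\tau(E)$. ∎

Write $T_j=\tau(E_j)$. By Lemma 4, $E_j\ne E_{j+1}$ implies $T_j\ne T_{j+1}$. These subspaces lie in $\mathbb R^D$, so $E_*=E_D$. Since $o^2$ is fixed by renamings, Theorem 4 and Lemma 4 give
$$\text{the system has no solution}\iff\tau(o^2)\in T_D.\tag{3}$$

Next we describe one round of inference. Let $\rho$ range over the rules Null, Limit$_1$, …, Limit$_{r+1}$.

**Lemma 5.** *For fixed $w$, one can compute in polynomial time a symmetric matrix $C(n,\xi)$ and vectors $A_{\rho,\pi}(n,\xi),\,B_\rho(n,\xi)\in\mathbb R^D$, for $\pi\in S_s$, with the following properties. Their entries are linear in a vector $\xi$ of unknowns, with coefficients that are integer polynomials in $n$ of degree at most $r$. For all large integers $n$ and all $j<D$,*
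$$T_{j+1}=T_j+\sum_\rho\operatorname{span}\big\{B_\rho(n,\xi):C(n,\xi)\succeq0,\ A_{\rho,\pi}(n,\xi)\in T_j\text{ for all }\pi\in S_s\big\}.\tag{4}$$

*Proof.* **Rules as matrices.** Let $Y$ consist of two copies of the set of letters, and let $Y_n$ be the part with names in $[n]$. A list of pairs $(p_i,q_i)$ gives a finitely supported positive semidefinite matrix
$$X=\sum_i(p_i,q_i)(p_i,q_i)^\top$$
on $Y$, and every such matrix arises in this way.

The premise $\alpha_\rho X$ and conclusion $\beta_\rho X$ of a rule are linear in $X$. On the matrix $(p,q)(p',q')^\top$, define them as follows.

- For Null, $\alpha=pp'$ and $\beta=pq'$.
- For Limit$_a$, $\alpha=pp'-(M_aq)(M_aq')$ and $\beta=L_a\alpha$.

The second definition gives exactly the instances of Limit$_a$, because $M_a$ maps onto the elements of $W$ that do not mention $a$. All these maps commute with $\Gamma_{r+1}$.

**Symmetric matrices.** Let $\Lambda_n=S_n\cap\Gamma_{r+1}$. Give $\xi$ one coordinate for each $\Gamma_{r+1}$-orbit of $Y\times Y$, identifying an orbit with its transpose. Let $X_n(\xi)$ be the matrix on $Y_n$ with these entries. The matrices $X_n(\xi)$ are exactly the symmetric $\Lambda_n$-invariant matrices on $Y_n$.

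Let the columns of $\Omega_n$ be the indicator vectors, on $Y_n$, of the $\Gamma_s$-orbits of $Y$. Define
$$C=\Omega_n^\top X_n(\xi)\,\Omega_n,\qquad A_{\rho,\pi}=\tau(\pi\alpha_\rho X_n(\xi)),\qquad B_\rho=\tau(\beta_\rho X_n(\xi)).$$
Each of these is a sum over pairs in $Y_n\times Y_n$, and the summand depends only on the $\Gamma_s$-orbit of the pair. An orbit with $i\le r$ names outside $[s]$ contains $(n-s)(n-s-1)\cdots(n-s-i+1)$ such pairs, for $n\ge s$. There are polynomially many orbits. This proves the claims about the entries and the running time.

**Positivity.** We claim that $X_n(\xi)\succeq0$ if and only if $C\succeq0$. One direction is clear. For the other, suppose that the projection $\Pi$ onto the negative eigenspaces of $X_n(\xi)$ is nonzero. It commutes with $\Lambda_n$. So $\Pi y\ne0$ for some $y\in Y_n$, and we may move the at most $w$ names of $y$ into $[s]$.

Then $\Pi y$ is fixed by $S_n\cap\Gamma_s$, so it lies in the column space of $\Omega_n$. Since $(\Pi y)^\top X_n(\xi)\,\Pi y<0$, the matrix $C$ is not positive semidefinite.

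**The inclusion $\supseteq$ in (4).** Suppose $\xi$ meets the conditions, and put $g=\alpha_\rho X_n(\xi)$. This form is $\Lambda_n$-invariant. For any $\pi\in S_n$, the profile $\tau(\pi g)$ depends only on the tuple $(\pi^{-1}1,\dots,\pi^{-1}r)$. An element of $\Lambda_n$ moves that tuple into $[s]$. Hence $\tau(\pi g)=\tau(\pi'g)$ for some $\pi'\in S_s$, and this profile lies in $T_j$.

By Lemma 4, $g\in E_j$ when $n$ is large. So $\beta_\rho X_n(\xi)\in E_{j+1}$ and $B_\rho\in T_{j+1}$.

**The inclusion $\subseteq$ in (4).** The space $T_{j+1}$ is spanned by $T_j$ and the profiles of finitely many conclusions with premises in $E_j$. If one of them uses Limit$_a$ with $a>r+1$, exchange $a$ and $r+1$. This does not change its profile.

Take any $n$ such that $[n]$ contains all the names involved, and average each matrix $X$ over $\Lambda_n$. The average is positive semidefinite. Its premise lies in $E_j$ by invariance, and its conclusion has the same profile as before. It is therefore a matrix $X_n(\xi)$ that meets the conditions in (4). ∎

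### 4.6 One Semidefinite Program

*Proof of Theorem 3.* By Lemma 1 we may start from a Gram system. Rename its axioms to use names in $[w]$. Then $T_0$ is spanned by the vectors $\tau(\pi g)$, where $g$ is an axiom and $\pi\in S_s$. Let $Z_0$ be the sum of the outer products of these vectors with themselves, so that $\operatorname{range}Z_0=T_0$.

The condition "$Z\succeq0$ and $u\in\operatorname{range}Z$" is semidefinite, since it is equivalent to
$$\exists\lambda:\quad\begin{pmatrix}Z&u\\u^\top&\lambda\end{pmatrix}\succeq0.$$
Define a program $\Phi(n)$ whose unknowns include positive semidefinite $D\times D$ matrices $Z_1,\dots,Z_D$. For each $j<D$, require each column of $Z_{j+1}$ to equal
$$u+\sum_\rho\big(B_\rho(n,\xi_\rho^+)-B_\rho(n,\xi_\rho^-)\big).$$
Here $u$ and $\xi_\rho^\pm$ are fresh unknowns for that column, subject to
$$u\in\operatorname{range}Z_j,\qquad C(n,\xi_\rho^\pm)\succeq0,\qquad A_{\rho,\pi}(n,\xi_\rho^\pm)\in\operatorname{range}Z_j\quad(\pi\in S_s).$$
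Finally, require $\tau(o^2)\in\operatorname{range}Z_D$. The program has polynomial size.

Let $n$ be a large integer. By (4) and induction, every feasible point has $\operatorname{range}Z_j\subseteq T_j$. Conversely, each set in braces in (4) is a convex cone, so its span consists of differences of two of its members. Thus taking $Z_j$ to be the orthogonal projection onto $T_j$, for $j\geq 1$, satisfies all the constraints except possibly the last. By (3), $\Phi(n)$ is feasible if and only if the Gram system has no solution.

It remains to choose $n$. Regard $n$ as a real variable, and write each positive semidefinite matrix as $GG^\top$. Feasibility of $\Phi(n)$ is then an existential formula of polynomial size and constant degree. By Theorem 2, it is equivalent to a Boolean combination of sign conditions on polynomials in $n$ whose coefficients have at most exponentially many bits.

Cauchy's bound on roots now gives an integer $\ell$, a fixed polynomial in the input size, such that feasibility is constant for $n\ge N=2^{2^\ell}$. So $\Phi(N)$ is feasible exactly when there is no solution.

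The number $N$ is too long to write down. However, Appendix B expresses the relation $y=Nx$ by a rational semidefinite system of size $O(\ell)$. Using it at most $r$ times per term turns $\Phi(N)$ into a program of polynomial bit size. Theorem 1 then gives a program that is feasible exactly when a pseudomodel exists.

Every step is effective when $k$ and $d$ vary, since Theorem 2 is uniform in its parameters. This gives decidability.

For hardness, write a semidefinite feasibility instance as linear equations on a matrix $X\succeq0$. Take nullary symbols $R_i$, and impose the same equations on the moments $e(R_iR_j)$. A pseudomodel gives a feasible $X$. A feasible $X$ gives a centred Gaussian model, and hence a pseudomodel of every degree. ∎

The same program answers queries.

**Corollary 1.** *Fix $k$ and $d$. Deciding whether every degree-$d$ pseudomodel of $\Delta$ satisfies a query $\forall\,\Xi\supset e(q)\ge0$, with rank and arity at most $k$ and degree at most $d$, reduces in polynomial time to semidefinite feasibility.*

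*Proof.* Renamings permute the pseudomodels, so it suffices to check one instance $q$ from each of polynomially many orbits. Declare the names of that instance to be constants. To the system of Lemma 1, add nullary letters $x,y$ and the axioms $x^2+[q]$ and $xy-o^2$. These can be satisfied exactly when $e(q)<0$. The query holds if and only if none of the resulting systems has a solution, that is, if and only if all their programs $\Phi(N)$ are feasible. ∎

In degree two we decide the existence of actual distributions.

**Corollary 2.** *Fix $k$, and consider knowledge bases consisting of expectation constraints of degree at most 2. Deciding whether such a knowledge base has a model with finite variances is polynomial-time equivalent to semidefinite feasibility.*

*Proof.* A model gives a degree-2 pseudomodel. A degree-2 pseudomodel gives means and a positive semidefinite covariance kernel on the ground terms. The Gaussian process with these moments is a model. The hardness reduction above already has this form. ∎

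### 4.7 Discussion of Tractability

Theorem 3 is a reduction to *exact* semidefinite feasibility. That problem lies in PSPACE [Canny, 1988] and is not known to be in P. The hardness direction shows that this qualification cannot be avoided: exact open-universe inference is in P if and only if exact semidefinite feasibility is.

Our programs are degenerate and encode a doubly exponential number, so we do not claim that numerical solvers can handle them. Outside the case of Corollary 2, they decide the existence of pseudomodels, which is a relaxation of the existence of models.

## 5 Comparison to Other Methods

Table 1 records which methods correctly decide our three examples.

| Method | Example 1 | Example 2 | Example 3 |
|---|:-:|:-:|:-:|
| Grounding on $k$ names | ✗ | ✗ | ✓ |
| Searching all finite groundings for a refutation | ✓ | ✗ | ✓ |
| Searching for a symmetric infinite solution | ✓ | ✓ | ✗ |
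| Limit sum-of-squares | ✓ | ✓ | ✓ |

*Table 1: Correct (✓) and incorrect (✗) verdicts on the existence of a pseudomodel.*

**Grounding.** A finite grounding can accept an inconsistent knowledge base. In Example 1 the contradiction appears only after doubly exponentially many names, and in Example 2 it never appears.

**Symmetric solutions.** Assigning one value to each equivalence class of moments can reject a consistent knowledge base. In Example 3 it amounts to assuming that $U(x)$ is bounded in norm. The Limit rule uses boundedness only after proving it, and Theorem 4 shows that this loses nothing.

## 6 Future Work and Conclusion

We have shown that infinitely many unbounded random variables add nothing to the complexity of exact bounded-degree inference at fixed rank and arity. This holds although finite groundings and symmetric solutions both give wrong answers.

The completeness proof uses the countability of the universe, and this is essential. Example 3 has no pseudomodel on an uncountable universe. Indeed, each $x$ has only finitely many $y$ with $c_{xy}\ge\frac12$. Given a countably infinite set $S$, some $z\notin S$ therefore has $c_{xz}<\frac12$ for all $x\in S$. Then $c_{zx}>\frac12$ for all $x\in S$, contradicting Bessel's inequality. We leave open whether consistency is decidable on a universe of size $\aleph_1$. It would also be useful to identify knowledge bases for which a constant number of rounds suffices.

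## A Omitted Steps of Example 4

Write $M=M_1P(1)$ and $F=F_1P(1)$. Both are nullary letters.

1. Applying Limit$_1$ to $P(1)^2-o^2$ proves $M^2+F^2-o^2$.
2. The form $(P(1)+P(2))^2-2o^2$ lies in $E_0$. Limit$_1$ proves $(M+P(2))^2+F^2-2o^2$. Limit$_2$ then proves $4M^2+2F^2-2o^2$.
3. Subtracting twice the result of step 1 proves $2M^2$. Null then proves $MR$.
4. The form $(R+P(1))^2-R^2-3o^2$ lies in $E_0$. Limit$_1$ proves
$$(R+M)^2+F^2-R^2-3o^2=2MR+(M^2+F^2-o^2)-2o^2.$$
5. Combining this with steps 1 and 3 proves $o^2$.

## B Multiplication by a Doubly Exponential Constant

Exact arithmetic by semidefinite constraints is known [Tarasov and Vyalyi, 2008]. We give the homogeneous version that we need. Put $N_i=2^{2^i}$, and define
$$K_i^{\ge}=\{(x,y):x\ge0,\ y\ge N_ix\},\qquad K_i^{\le}=\{(x,y):x\ge0,\ y\le N_ix\}.$$
For $i=0$ these are linear conditions. For the step from $i$ to $i+1$,
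$$(x,y)\in K_{i+1}^{\ge}\iff\exists\lambda:\ \begin{pmatrix}x&\lambda\\\lambda&y\end{pmatrix}\succeq0,\quad(x,\lambda)\in K_i^{\ge},$$
$$(x,y)\in K_{i+1}^{\le}\iff\exists\lambda,\mu:\ \begin{pmatrix}x&\lambda\\\lambda&\mu\end{pmatrix}\succeq0,\quad(2\lambda,\,y+\mu)\in K_i^{\le}.$$

For the forward implications, take $\lambda=N_ix$ and $\mu=N_i^2x$.

For the backward implications with $x>0$, the first system gives $y\ge\lambda^2/x\ge N_i^2x$. The second gives $y\le2N_i\lambda-\lambda^2/x\le N_i^2x$. If $x=0$, then $\lambda=0$, and the two systems give $y\ge0$ and $y\le0$, respectively.

Each step adds a constant number of constraints. Finally, $y=N_\ell x$ holds if and only if $(x,y)$ is a difference of two points of $K_\ell^{\ge}\cap K_\ell^{\le}$.
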